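# On the Optimal Online to Batch Conversion for *Strongly* Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Tewari bounded the excess risk of an averaged online algorithm in terms of its observed regret, for losses that are $L$-Lipschitz and $\nu$-strongly convex. We determine the best bound of this kind. Let $x=(L^2/\nu)(\sqrt{\ln(1/\delta)}+6)^2$. For i.i.d. data, any norm and any algorithm, with probability $1-\delta$, $T$ times the excess risk is at most $(\sqrt{\mathrm{Reg}_T}+\sqrt x)^2$ if $\mathrm{Reg}_T\ge x$, and at most $2(\mathrm{Reg}_T+x)$ otherwise. For even $T$ exceeding a fixed polynomial in the normalized regret and $\ln(1/\delta)$, no rule that sees only the iterates and the regret can improve this, except in the additive constant 6. For the cumulative risk, through which the earlier proof passes, the optimal bound is larger and an iterated logarithm is unavoidable. For averaged PEGASOS, the coefficient of $L^2\ln(1/\delta)/(\lambda T)$ drops from 16 to 2, and no smaller constant is valid for all $\lambda$.

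## 1 Introduction

An online to batch conversion turns the iterates $\mathbf w_1,\dots,\mathbf w_T$ of an online algorithm into a single predictor, and turns the regret $\mathrm{Reg}_T$ into a bound on that predictor's risk $F$. It is useful because it needs no other knowledge of the algorithm. The usual predictor is the average $\bar{\mathbf w}$. The usual analysis bounds the cumulative excess risk $\sum_t(F(\mathbf w_t)-F(\mathbf w^\star))$ by a martingale inequality and then applies Jensen's inequality.

For Lipschitz, strongly convex losses with range $[0,B]$, Kakade and Tewari [2008] proved in this way that, with probability $1-4\delta\ln T$,

$$
T\big(F(\bar{\mathbf w})-F(\mathbf w^\star)\big)\le\sum_{t=1}^T\big(F(\mathbf w_t)-F(\mathbf w^\star)\big)\le \mathrm{Reg}_T+4\sqrt{\tfrac{L^2}{\nu}\mathrm{Reg}_T\ln\tfrac1\delta}+\max\Big\{\tfrac{16L^2}{\nu},6B\Big\}\ln\tfrac1\delta. \tag{1}
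$$

Here $\mathrm{Reg}_T$ is the regret observed on the sample, so it is random.

We ask how far (1) can be improved. The answer is different for its left and middle terms, and is given by the two functions

$$
\Psi(R,x):=\begin{cases}(\sqrt R+\sqrt x)^2,&R\ge x,\\ 2(R+x),&R\le x,\end{cases}
\qquad\qquad
\Phi(R,x):=\big(\sqrt x+\sqrt{R+x}\big)^2 .
$$

Our main upper bound (Theorem 2) states that, for i.i.d. data and with probability $1-\delta$,

$$
F(\bar{\mathbf w})-F(\mathbf w^\star)\le\frac1T\,\Psi\Big(\mathrm{Reg}_T,\ \frac{L^2}{\nu}\big(\sqrt{\ln(1/\delta)}+6\big)^2\Big).
$$

There is no dependence on the dimension or on $B$, and no iterated logarithm of either $T$ or the regret.

Both branches of $\Psi$ are optimal for long enough even horizons, up to the additive constant 6 (Theorem 5). The lower bound applies to every rule that sees only the iterates and the regret. Thus the last iterate, suffix averages and weighted averages cannot improve on uniform averaging as general conversions.

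For the cumulative risk, the optimal function is $\Phi$. With these sharp constants, the factor $\ln T$ in the failure probability has the right order (Theorem 6). Since $\Phi(0,x)=4x$ and $\Psi(0,x)=2x$, a proof that first bounds the cumulative risk must lose both a factor of two at high confidence and an iterated logarithm.

Earlier high probability conversions include those of Cesa-Bianchi et al. [2004], Zhang [2005] and Cesa-Bianchi and Gentile [2008]. Mehta [2017] gives an analogue of (1) for exp-concave losses. Two refinements of (1) follow from known methods. If the regret has a deterministic bound, the exponential moment method of Zhang [2005] avoids the factor $\ln T$. For observed regret, time-uniform martingale bounds [Balsubramani, 2014, Howard et al., 2021] replace $\ln\ln T$ by an iterated logarithm of the regret. Both refinements bound the cumulative risk, so neither can reach $\Psi$.

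Other work obtains better bounds for particular algorithms. Wintenberger [2017] and van der Hoeven et al. [2022] use algorithms whose regret bounds cancel the martingale variance. Rakhlin et al. [2012] and Harvey et al. [2019] remove the $\ln T$ from the rate of stochastic gradient descent by non-uniform averaging. Bajovic et al. [2022] study large deviations of its last iterate, and van Parys [2026] designs a method with the optimal failure exponent for objectives that need not be strongly convex. These results use more about the algorithm than its regret, so they are consistent with Theorem 5.

The main new step in our proof is the choice of comparator. Regret is measured against the best point in hindsight, whereas the proof of (1) only compares with $\mathbf w^\star$. We compare with the empirical minimizer of an independent sample that exists only in the analysis (Lemma 1). The ingredients are known: averaging under exp-concavity [Juditsky et al., 2008], a PAC-Bayesian change of measure with a distribution-dependent prior [Catoni, 2007], and stability of strongly convex minimizers [Bousquet and Elisseeff, 2002, Shalev-Shwartz et al., 2009]. Sections 3 and 4 contain the upper and lower bounds. Section 5 applies them to statistical learning and to PEGASOS.

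## 2 Setting

Let $S$ be a compact convex subset of a normed space, and let $f:S\times\mathcal Z\to\mathbb R$ be a measurable loss. We keep the name that Kakade and Tewari gave to the following condition.

**Assumption LIST.** For every $z$, all $\mathbf w,\mathbf u\in S$ and all $\alpha\in[0,1]$:

1. $|f(\mathbf w;z)-f(\mathbf u;z)|\le L\|\mathbf w-\mathbf u\|$.
2. $f(\alpha\mathbf w+(1-\alpha)\mathbf u;z)\le\alpha f(\mathbf w;z)+(1-\alpha)f(\mathbf u;z)-\frac\nu2\alpha(1-\alpha)\|\mathbf w-\mathbf u\|^2$.

The data $Z_1,\dots,Z_T$ are i.i.d. with law $P$. (Kakade and Tewari also allow different laws with a common risk. Our Theorem 2 uses identical laws, which covers both of their applications.) Write $f_t=f(\cdot\,;Z_t)$ and $F=\mathbb Ef_t$, and let $\mathbf w^\star$ minimize $F$ over $S$. An online algorithm chooses $\mathbf w_t\in S$ from $Z_1,\dots,Z_{t-1}$ and its own randomness. With $\bar{\mathbf w}=\frac1T\sum_t\mathbf w_t$, put

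$$
\mathrm{Reg}_T:=\sum_{t=1}^Tf_t(\mathbf w_t)-\min_{\mathbf u\in S}\sum_{t=1}^Tf_t(\mathbf u),
$$

$$
\mathrm{Diff}_T:=\sum_{t=1}^T\big(F(\mathbf w_t)-F(\mathbf w^\star)\big),\qquad \mathrm{Exc}_T:=T\big(F(\bar{\mathbf w})-F(\mathbf w^\star)\big).
$$

Multiplying the norm by $\nu/L$ and the loss by $\nu/L^2$ makes $L=\nu=1$. **Sections 3 and 4 are stated in this normalization.** Both $\Psi$ and $\Phi$ are homogeneous, so in general one multiplies $x$ by $L^2/\nu$.

In proving upper bounds we also translate so that $\mathbf w^\star=0$, and subtract $f(0;z)$ from the loss. Then

$$
\tfrac12\|\mathbf w\|^2\le F(\mathbf w)\le\|\mathbf w\|,\qquad\text{so}\qquad 0\le\mathrm{Exc}_T\le\mathrm{Diff}_T\le2T. \tag{2}
$$

By Hoeffding's lemma, for any law $Q$ with risk $F_Q$ and any real $\beta$,

$$
\ln\mathbb E_Q\,e^{\beta(f(\mathbf u;Z)-f(\mathbf w;Z))}\le\beta\big(F_Q(\mathbf u)-F_Q(\mathbf w)\big)+\tfrac{\beta^2}2\|\mathbf u-\mathbf w\|^2. \tag{3}
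$$

The function $\Psi$ is nondecreasing in each argument. It satisfies $\Psi(R,x)\le2(R+x)$, and $\Psi(R,x)\ge(\sqrt R+\sqrt x)^2$ for $R\ge0$. We write $R_+=\max\{R,0\}$, and $c,C$ denote positive absolute constants.

## 3 An Optimal Online to Batch Conversion

Fix $\alpha\in(0,\frac12]$, let $\beta=\alpha/(1-\alpha)\le1$, and define

$$
m(\mathbf w,\mathbf u):=\mathbb E\,e^{\beta(f(\mathbf u;Z)-f(\mathbf w;Z))}.
$$

We would like to use $\alpha\bar{\mathbf w}$ as the comparator, but it depends on the whole sample. The next lemma shows that one random comparator, independent of the sample, does almost as well as $\alpha\mathbf w$ for every $\mathbf w$.

**Lemma 1.** *Assume LIST. Let $1\le n\le T$, and let $\hat{\mathbf u}$ minimize the empirical loss of $n$ independent draws from $P$. For every $\mathbf w\in S$,*

$$
\ln\mathbb E\big[m(\mathbf w,\hat{\mathbf u})^{-T}\big]\ge\alpha(T-\alpha n)\big(F(\mathbf w)-F(\mathbf w^\star)\big)-\frac{4\beta T}{n}.
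$$

This leads to the main upper bound.

**Theorem 2.** *Assume LIST and i.i.d. data. For every online algorithm, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{Exc}_T\le\Psi\Big(\mathrm{Reg}_T,\ \big(\sqrt{\ln(1/\delta)}+6\big)^2\Big).
$$

The two branches arise from the identity $\Psi(R,x)=\min_{0<\alpha\le1/2}\{R/(1-\alpha)+x/\alpha\}$. The constraint $\alpha\le\frac12$ is the range in which LIST guarantees that $e^{-\beta f}$ is concave.

### 3.1 Proofs

We use two standard facts, proved in the appendix for completeness.

**Lemma 3.** *Assume LIST.*

*(a) For $0<\beta\le1$, the function $e^{-\beta f(\cdot\,;z)}$ is concave.*

*(b) For any law $Q$, the empirical minimizer $\hat{\mathbf u}$ of $n$ independent draws from $Q$ satisfies $\mathbb EF_Q(\hat{\mathbf u})-\min_SF_Q\le2/n$.*

*Proof of Lemma 1.* Let $\mathbf v$ minimize the continuous function $m(\mathbf w,\cdot)$ over $S$, and put $A=-\ln m(\mathbf w,\mathbf v)$. Strong convexity gives $F(\alpha\mathbf w)\le\alpha F(\mathbf w)-\frac12\alpha(1-\alpha)\|\mathbf w\|^2$. Using (3) and $\beta(1-\alpha)=\alpha$, we get

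$$
A\ge-\ln m(\mathbf w,\alpha\mathbf w)\ge\beta\big(F(\mathbf w)-F(\alpha\mathbf w)\big)-\tfrac{\alpha^2}{2}\|\mathbf w\|^2\ge\alpha F(\mathbf w). \tag{4}
$$

Define a probability law $Q$ by

$$
\frac{dQ}{dP}(z)=\exp\big(A+\beta f(\mathbf v;z)-\beta f(\mathbf w;z)\big),
$$

and let $\Delta(\mathbf u)=F_Q(\mathbf u)-F_Q(\mathbf v)$. By the choice of $\mathbf v$ and by (3), every $\mathbf u\in S$ satisfies

$$
0\le A+\ln m(\mathbf w,\mathbf u)=\ln\mathbb E_Q\,e^{\beta(f(\mathbf u;Z)-f(\mathbf v;Z))}\le\beta\Delta(\mathbf u)+\tfrac{\beta^2}{2}\|\mathbf u-\mathbf v\|^2 .
$$

Apply this at $\mathbf v+s(\mathbf u-\mathbf v)$, use convexity of $\Delta$, divide by $s$ and let $s\downarrow0$. This gives $\Delta(\mathbf u)\ge0$. Thus $\mathbf v$ minimizes $F_Q$, and strong convexity gives $\Delta(\mathbf u)\ge\frac12\|\mathbf u-\mathbf v\|^2$. Consequently,

$$
A+\ln m(\mathbf w,\mathbf u)\le\beta(1+\beta)\Delta(\mathbf u)\qquad\text{for all }\mathbf u\in S. \tag{5}
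$$

Taking $\mathbf u=\mathbf w$ in (5) gives $\beta\Delta(\mathbf w)\ge A/(1+\beta)=(1-\alpha)A$. Hence

$$
\mathrm{KL}(Q\|P)=A-\beta\Delta(\mathbf w)\le\alpha A .
$$

Now change the law of the $n$ draws from $P^n$ to $Q^n$. By Jensen's inequality, (5) and Lemma 3(b),

$$
\begin{aligned}
\ln\mathbb E_{P^n}\big[m(\mathbf w,\hat{\mathbf u})^{-T}\big]
&\ge-T\,\mathbb E_{Q^n}\ln m(\mathbf w,\hat{\mathbf u})-n\,\mathrm{KL}(Q\|P)\\
&\ge TA-2\beta T\cdot\frac2n-\alpha nA .
\end{aligned}
$$

The lemma follows from (4). $\square$

Lemma 1 handles one value of $\alpha$. A union bound over all relevant values would bring back an iterated logarithm, so large regret needs a separate argument. To profit from the law of the iterated logarithm, an algorithm must vary its distance from $\mathbf w^\star$. The slack in Jensen's inequality pays for that variation.

**Lemma 4.** *Assume LIST. For $y\ge2$, with probability at least $1-2e^{-y^2}$,*

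$$
\mathrm{Exc}_T\le\mathrm{Reg}_T+(2y+1)\sqrt{\mathrm{Exc}_T}+3y^2 .
$$

*Proof.* Write $X=\mathrm{Exc}_T$, $d_t=\|\mathbf w_t\|$ and $V=\sum_t\|\mathbf w_t-\bar{\mathbf w}\|^2$. Define $\varepsilon_t$ by $F(\mathbf w_t)-f_t(\mathbf w_t)=d_t\varepsilon_t$, with $\varepsilon_t=0$ if $d_t=0$. Given the past, $\varepsilon_t$ has mean zero and lies in an interval of length 2. So $\mathbb E\exp\sum_t(a_t\varepsilon_t-a_t^2/2)\le1$ for any predictable sequence $a_t$.

The point $\bar{\mathbf w}$ lies in the relative interior of the convex hull of the iterates, so the restriction of $F$ to that hull has a subgradient there. Summing the strong convexity inequalities at $\bar{\mathbf w}$ gives the first inequality in

$$
X+\tfrac12V\le\mathrm{Diff}_T\le\mathrm{Reg}_T+\sum_td_t\varepsilon_t. \tag{6}
$$

The second holds because $\mathrm{Reg}_T\ge\sum_tf_t(\mathbf w_t)$.

Let $c_j=j/\sqrt T$ for $j=0,1,\dots$. By Markov's inequality and a union bound, with probability at least $1-2e^{-y^2}$ we have both $\sum_t\varepsilon_t\le y\sqrt{2T}$ and

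$$
\sum_t(d_t-c_j)\varepsilon_t\le\tfrac12\sum_t(d_t-c_j)^2+y^2+\ln\big((j+1)(j+2)\big)\quad\text{for all }j .
$$

Take $j=\lceil\sqrt T\|\bar{\mathbf w}\|\rceil$, which is at most $\sqrt{2X}+1$ by (2). Since $\sum_t(d_t-\|\bar{\mathbf w}\|)\ge0$ and $0\le c_j-\|\bar{\mathbf w}\|\le T^{-1/2}$,

$$
\sum_t(d_t-c_j)^2\le\sum_t(d_t-\|\bar{\mathbf w}\|)^2+1\le V+1 .
$$

Substituting into (6) cancels $V$ and leaves

$$
X\le\mathrm{Reg}_T+\tfrac12+y^2+2\ln(3+\sqrt{2X})+\sqrt2\,y(\sqrt{2X}+1).
$$

Finally, $2\ln(3+\sqrt{2X})\le2\ln3+\sqrt X$ and $\frac12+2\ln3+\sqrt2y\le2y^2$. $\square$

*Proof of Theorem 2.* Write $X=\mathrm{Exc}_T$ and $R=\mathrm{Reg}_T$, and let $y=\lceil\sqrt{\ln(1/\delta)}\rceil+1\ge2$. It suffices to show $X\le\Psi(R,(y+4)^2)$ with probability at least $1-\delta$.

For fixed $\alpha$ and $\mathbf u$, the product $\prod_te^{\beta(f_t(\mathbf u)-f_t(\mathbf w_t))}/m(\mathbf w_t,\mathbf u)$ has mean one. By Lemma 3(a), $m(\cdot,\mathbf u)$ is concave, so $\prod_tm(\mathbf w_t,\mathbf u)\le m(\bar{\mathbf w},\mathbf u)^T$. Therefore

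$$
\mathbb E\big[e^{-\beta R}\,m(\bar{\mathbf w},\mathbf u)^{-T}\big]\le1 .
$$

Integrate over $\mathbf u=\hat{\mathbf u}$, drawn independently of the run, and apply Lemma 1 at $\mathbf w=\bar{\mathbf w}$:

$$
\mathbb E\exp\Big(\alpha\big(1-\tfrac{\alpha n}{T}\big)X-\beta R-\tfrac{4\beta T}{n}\Big)\le1 .
$$

Choose $n=\lceil T/y\rceil$. Markov's inequality and $\alpha X/T\le1$ show that, with probability at least $1-e^{-y^2}$,

$$
\Big(1-\frac\alpha y\Big)X\le\frac{R}{1-\alpha}+\frac{y^2}{\alpha}+9y. \tag{7}
$$

We require (7) for $\alpha=y/(y+k)$ with $k=y,\dots,y^2$, together with the conclusion of Lemma 4. The total failure probability is at most $(y^2-y+3)e^{-y^2}\le e^{-(y-1)^2}\le\delta$.

Suppose first that $R\le y^4$. Take $k=\max\{y,\lceil\sqrt{R_+}\rceil\}$ and $N=y+k\ge2y\ge4$. Then (7) reads

$$
(1-1/N)X\le N(R/k+y)+9y\le N^2+\tfrac92N,
$$

which implies $X\le(N+3)^2$. If $R>y^2$, this gives $\sqrt X\le\sqrt R+y+4$. If $R\le y^2$, then $N=2y$, and (7) gives

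$$
X\le2(R+y^2)+9y+\frac{(2y+3)^2}{2y}\le2\big(R+(y+4)^2\big).
$$

In both cases $X\le\Psi(R,(y+4)^2)$.

Suppose now that $R>y^4$. We may assume $X>R$, so that $y^2\le\sqrt X$. Lemma 4 gives $X\le R+(2y+4)\sqrt X$. Hence

$$
\sqrt X\le y+2+\sqrt{R+(y+2)^2}\le y+2+\sqrt R+\frac{(y+2)^2}{2y^2}\le\sqrt R+y+4 .\qquad\square
$$

## 4 Matching Lower Bounds

A *conversion rule* maps $(\mathbf w_1,\dots,\mathbf w_T,\mathrm{Reg}_T)$ to a point $\hat{\mathbf w}\in S$. It may be randomized and may know the loss and the algorithm, but it does not see the data.

**Theorem 5.** *Let $x\ge1$ and $R\ge-x$, and let $T\ge C(x+|R|)^4$ be even. There are a one-dimensional LIST loss, an online algorithm and two data laws such that every conversion rule satisfies, under at least one of the laws,*

$$
\mathrm{Prob}\Big(\mathrm{Reg}_T\le R\ \text{ and }\ T\big(F(\hat{\mathbf w})-F(\mathbf w^\star)\big)>\Psi(R,x)\Big)\ge e^{-(\sqrt x+8)^2}.
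$$

*The algorithm has regret at most $R_++C(\sqrt x+\ln T)$ on every data sequence.*

For $\hat{\mathbf w}=\bar{\mathbf w}$ and $x>36$, Theorem 2 bounds the same probability above by $e^{-(\sqrt x-6)^2}$. So the two theorems agree up to a bounded shift in $\sqrt x$, at every ratio $R/x$. By the last assertion, when $R\ge0$ and $x/\ln T\to\infty$, the function $\Psi$ remains optimal to first order if $R$ is a worst-case regret guarantee.

The cumulative risk behaves differently.

**Theorem 6.** *(a) Let $\pi(T,x)$ be the supremum of $\mathrm{Prob}\big(\mathrm{Diff}_T>\Phi((\mathrm{Reg}_T)_+,x)\big)$ over all LIST losses, data laws and online algorithms. For $T\ge C$ and $4\le x\le T^{1/10}$,*

$$
c\min\big\{1,\ e^{-(\sqrt x+8)^2}\ln T\big\}\le\pi(T,x)\le C\,e^{-(\sqrt x-2)^2}\ln T .
$$

*(b) Let $x\ge1$, $R\ge-x$ and $T\ge C(x+|R|)^4$. For some one-dimensional LIST loss, data law and online algorithm,*

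$$
\mathrm{Prob}\big(\mathrm{Reg}_T\le R\ \text{ and }\ \mathrm{Diff}_T>\Phi(R,x)\big)\ge e^{-(\sqrt x+8)^2}.
$$

We have $\Phi(R,x)\ge R+2\sqrt{Rx}+2x$ for $R\ge0$, and our examples have $B\le\frac12$. Part (a) therefore shows that, for the second inequality in (1), the factor $\ln T$ in the failure probability cannot be replaced by a constant, however much 4 and 16 are increased. The example for (a) has polynomially large regret. It concerns bounds in terms of observed regret.

### 4.1 Proofs

All the examples use $S=[-r,r]$ and $f(w;Y)=\frac12(w-Y)^2$ with $Y\in\{\pm1\}$. Let $P_\theta$ be the law of i.i.d. signs with mean $\theta\in S$. Then $F(w)-F(w^\star)=\frac12(w-\theta)^2$. With $M_t=Y_1+\dots+Y_t$,

$$
\mathrm{Reg}_t\le\sum_{i\le t}\Big(\frac{w_i^2}{2}-w_iY_i\Big)+\frac{M_t^2}{2t}. \tag{8}
$$

This loss has $\nu=1$ and $L=1+r$. We compute with it directly. Normalizing then divides regret and risk by $(1+r)^2$, which costs little:

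> (N) Suppose $p_0\ge0$ and $r(1+|R|+p_0)\le\frac12$. A regret of at most $R-1$ is at most $R$ after normalization. A risk of at least $(p_0+1)^2$ exceeds $p_0^2$ after normalization.

We also need a standard change of measure estimate, proved in the appendix.

**Lemma 7.** *Under $Q$, let finitely many signs be independent with means $\mu_t$. Put $D=\frac12\sum_t(\mu_t-\theta)^2$. Suppose $|\theta|,|\mu_t|\le\eta$, where $\eta(1+D)\le c$. If $Q(E)\ge\frac23$, then $P_\theta(E)\ge2e^{-(\sqrt D+2)^2}$.*

*Proof of Theorem 5.* Let $p_0=\sqrt{\Psi(R,x)}$ and

$$
(q_0,h_0)=\begin{cases}(\sqrt R,\ 0),&R\ge x,\\ \big(\sqrt{(x+R)/2},\ \sqrt{(x-R)/2}\big),&R<x.\end{cases}
$$

In both cases $q_0^2-h_0^2=R$ and $(p_0-q_0)^2+h_0^2=x$. Set

$$
p=p_0+1,\quad q=(q_0-2)_+,\quad h=h_0+5,\quad(\theta,a,b)=\sqrt{2/T}\,(p,q,h),\quad r=\theta+b .
$$

Then $r=O(\sqrt{(x+|R|)/T})$, so the assumption on $T$ lets us use (N), and Lemma 7 with $\eta=r$. The two laws are $P_\theta$ and $P_{-\theta}$.

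*The algorithm.* It plays $w_t=(-1)^tb$. After each even round it computes

$$
\rho_t=\frac{tb^2}{2}-b\sum_{i\le t}(-1)^iY_i+\frac{M_t^2}{2t}.
$$

If $\rho_t$ exceeds $\Lambda:=\max\{R,4(q+h)\}+\ln(16T)$, it switches permanently to a fresh run of an algorithm with regret at most $L^2(1+\ln T)/2$ [Kakade and Shalev-Shwartz, 2008].

By (8), the regret up to the switch is at most $\Lambda+O(1)$. Regret is subadditive over consecutive time intervals, and $4(q+h)\le R_++8\sqrt x+24$. This proves the last assertion of the theorem.

*The probability of small regret.* Let $E$ be the event that no switch occurs and $\rho_T\le R-1$. Under $Q$, let the signs be independent with means $a+(-1)^tb$. For even $t$ define

$$
U_t=\frac{M_t-ta}{\sqrt{2T}},\qquad W_t=\frac{\sum_{i\le t}(-1)^iY_i-tb}{\sqrt{2T}} .
$$

Then

$$
\rho_t=\frac tT(q^2-h^2)+2qU_t-2hW_t+\frac TtU_t^2 .
$$

By Kolmogorov's maximal inequality, $\max_t|U_t|>2$ and $\max_t|W_t|>2$ each have $Q$-probability at most $\frac18$. By Hoeffding's inequality and a union bound, $\max_t\frac TtU_t^2>\ln(16T)$ has $Q$-probability at most $\frac1{16}$.

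Suppose none of these three events occurs. Since $q^2+4q\le q_0^2$ and $h^2-4h\ge h_0^2+5$,

$$
q^2-h^2+4(q+h)\le R-5 .
$$

Hence $\rho_T\le R-1$. The function $\frac tT(q^2-h^2)+4(q+h)$ is affine in $t$, so also $\rho_t\le\Lambda$ for all even $t$. Thus $Q(E)\ge\frac{11}{16}>\frac23$.

In Lemma 7 we have $D=(p-q)^2+h^2$. By the triangle inequality, $\sqrt D\le\sqrt x+\sqrt{3^2+5^2}\le\sqrt x+6$. Therefore

$$
P_\theta(E)\ge2e^{-(\sqrt x+8)^2}.
$$

*The rule cannot recover the sign of $\theta$.* Replace every pair $(Y_{2i-1},Y_{2i})$ by $(-Y_{2i},-Y_{2i-1})$. This maps $P_\theta$ to $P_{-\theta}$. At even times it preserves the alternating sum and $|M_t|$. So it preserves $E$, and on $E$ it preserves the iterates and $\mathrm{Reg}_T$.

Each of the events $E\cap\{\hat w\le0\}$ and $E\cap\{\hat w\ge0\}$ therefore has the same probability under both laws, and one of them has probability at least $\frac12P_\theta(E)$. Choose $P_\theta$ in the first case and $P_{-\theta}$ in the second. On that event, $T(F(\hat w)-F(w^\star))\ge T\theta^2/2=(p_0+1)^2$ and $\mathrm{Reg}_T\le R-1$. Apply (N). $\square$

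*Proof of Theorem 6(a).* The upper bound is the discretization argument of Kakade and Tewari with sharper constants. Let $y=\sqrt x-1\ge1$, and take $d_t,\varepsilon_t$ as in Lemma 4. Since $\frac12\sum_td_t^2\le\mathrm{Diff}_T$, for each fixed $\beta>0$, with probability at least $1-e^{-y^2}$,

$$
\mathrm{Diff}_T-\mathrm{Reg}_T\le\sum_td_t\varepsilon_t\le\beta\,\mathrm{Diff}_T+y^2/\beta. \tag{9}
$$

Require (9) for all $\beta=(1+1/y)^{-k}\ge(2T)^{-1/2}$ with integer $k\ge0$. There are at most $1+y\ln(2T)$ such values.

If $\mathrm{Diff}_T>\Phi((\mathrm{Reg}_T)_+,x)$, then $\mathrm{Diff}_T>4x$ and $\mathrm{Diff}_T-\mathrm{Reg}_T>(2y+2)\sqrt{\mathrm{Diff}_T}$. Some grid point lies between $y/\sqrt{\mathrm{Diff}_T}$ and $(y+1)/\sqrt{\mathrm{Diff}_T}$, and (9) fails there. So $\pi(T,x)\le(1+y\ln(2T))e^{-y^2}$, which gives the upper bound.

The lower bound adapts the classical proof of the law of the iterated logarithm. Lemma 7 with $\theta=0$ and $\mu_t=(s+2)\sqrt{2/n}$, together with Chebyshev's inequality, gives

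$$
P_0\big(M_n\ge s\sqrt{2n}\big)\ge e^{-(s+4)^2}\qquad\text{if }s\ge0\text{ and }(s+2)^3\le c\sqrt n. \tag{10}
$$

Use the law $P_0$ and put $r=T^{-1/4}$, $z=\sqrt x+1$ and $\kappa=\lceil z\rceil^2$. Let $t_k=\lceil T^{3/4}\rceil\kappa^k$ for $0\le k\le K$, where $K$ is the largest index with $t_K\le T$. Since $x\le T^{1/10}$, we have $K\ge c\ln T/\ln\kappa$. Call $t_k$ a *crossing* if $|M_{t_k}|\ge z\sqrt{2t_k}$. The algorithm plays $r$ up to and including the first crossing $\tau$, and $0$ afterwards.

If neither $t_{k-1}$ nor $t_k$ is a crossing, then

$$
M_{t_k}-M_{t_{k-1}}<(z+1)\sqrt{2t_k}\le(z+2)\sqrt{2(t_k-t_{k-1})}.
$$

The $K$ increments are independent. By (10), each is at least the right side with probability at least $e^{-(\sqrt x+7)^2}$. By symmetry, a first crossing is positive with probability one half. So a crossing with $M_\tau>0$ occurs with probability at least $c\min\{1,e^{-(\sqrt x+8)^2}\ln T\}$.

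For large $T$ we may also require $M_T^2/(2T)\le T^{1/8}/2$, because this fails with the much smaller probability $2\exp(-T^{1/8}/2)$. On the resulting event $\mathrm{Diff}_T=\tau r^2/2\ge T^{1/4}/2>4L^2x$, and (8) gives

$$
\mathrm{Diff}_T-\mathrm{Reg}_T\ge rM_\tau-\frac{M_T^2}{2T}\ge(2z-1)\sqrt{\mathrm{Diff}_T}>2L\sqrt{x\,\mathrm{Diff}_T}.
$$

These two inequalities imply $\mathrm{Diff}_T>\Phi((\mathrm{Reg}_T)_+,L^2x)$, which is the required event before normalization. $\square$

*Proof of Theorem 6(b).* Let $p_0=\sqrt{\Phi(R,x)}$, so that $p_0^2-2p_0\sqrt x=R$. Put

$$
p=p_0+1\ge2,\qquad s=\sqrt x+4,\qquad n=\lfloor T/(s+2)^2\rfloor,\qquad r=p\sqrt{2/n}.
$$

Under $P_0$, play $r$ for $n$ rounds and then play $0$. This gives $\mathrm{Diff}_T=p^2$.

Under $Q$, let the first $n$ signs have mean $(s+2)\sqrt{2/n}$ and the rest have mean zero. Then $0\le\mathbb E_QM_T\le\sqrt{2T}$. By Chebyshev's inequality, with $Q$-probability at least $\frac34$, both $M_n\ge s\sqrt{2n}$ and $|M_T|\le3\sqrt{2T}$. On this event (8) gives

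$$
\mathrm{Reg}_T\le p^2-2ps+9\le R-6p+9\le R-1 .
$$

The assumption on $T$ allows us to apply Lemma 7, with $D=(s+2)^2$, and then (N). $\square$

## 5 Applications

### 5.1 Learning with Logarithmic Regret

We return to general $L$ and $\nu$. Let $Z$ be a labeled example and $f(\mathbf w;Z)$ the loss of the hypothesis $\mathbf w$ on it. Under LIST, there is an online algorithm with $\mathrm{Reg}_T\le L^2(1+\ln T)/(2\nu)$ [Kakade and Shalev-Shwartz, 2008]. Theorem 2 and $\Psi(R,x)\le2(R+x)$ give the following.

**Corollary 8.** *Under LIST with i.i.d. data, the average iterate of this algorithm satisfies, with probability at least $1-\delta$,*

$$
F(\bar{\mathbf w})-F(\mathbf w^\star)\le\frac{L^2}{\nu T}\Big(1+\ln T+2\big(\sqrt{\ln(1/\delta)}+6\big)^2\Big).
$$

At $\delta=1/T$, the leading coefficient of $L^2\ln T/(\nu T)$ is 3. It is 21 in Corollary 6 of Kakade and Tewari, and $\Phi(\frac12,1)\approx4.95$ for the optimal conversion through the cumulative risk.

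### 5.2 The Exact Constant for PEGASOS

PEGASOS [Shalev-Shwartz et al., 2007] minimizes the SVM objective $F$, which is $\frac\lambda2\|\mathbf w\|^2$ plus the average hinge loss on a training set. It takes subgradient steps of size $1/(\lambda t)$ on independently drawn minibatches and projects onto the Euclidean ball of radius $\lambda^{-1/2}$. If the examples have norm at most one, LIST holds with $\nu=\lambda$ and $L=1+\sqrt\lambda$. Theorem 1 of that paper gives $\mathrm{Reg}_T\le L^2\ln T/\lambda$ for $T\ge3$.

**Corollary 9.** *For examples of norm at most one and $T\ge3$, with probability at least $1-\delta$,*

$$
F(\bar{\mathbf w})-F(\mathbf w^\star)\le\frac{2(1+\sqrt\lambda)^2}{\lambda T}\Big(\ln T+\big(\sqrt{\ln(1/\delta)}+6\big)^2\Big).
$$

*Conversely, fix $\lambda\in(0,1)$ and run* PEGASOS *from $0$ with minibatches of size one on $\{(1,+1),(1,-1)\}$. If $T\to\infty$ and $\delta\to0$ with $\ln(1/\delta)\le T^{1/4}$, then with probability at least $\delta$,*

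$$
F(\bar w)-F(w^\star)\ge(2-o(1))\frac{\ln(1/\delta)}{\lambda T}.
$$

For small $\lambda$ and $\ln(1/\delta)/\ln T\to\infty$ in this range, the two bounds nearly coincide. So PEGASOS itself attains the constant 2 in $\Psi$.

*Proof.* The upper bound follows from Theorem 2. For the lower bound, write $x=\ln(1/\delta)$ and $v_t=\lambda w_t$, and let $Y_t$ be the sampled label. The update is

$$
v_{t+1}=\Pi_{[-\sqrt\lambda,\sqrt\lambda]}\Big(\frac{(t-1)v_t+Y_t\mathbf 1\{Y_tv_t<\lambda\}}{t}\Big).
$$

Let $N\ge4/\lambda$ be a large constant depending only on $\lambda$. With probability at least $2^{-N}$, we have $Y_tv_t\le0$ for all $t\le N$. Induction then gives $N|v_{N+1}|\le1$. Condition on such a prefix.

For $N<i\le T$, let $\gamma_i=\sum_{t=i}^{T-1}1/t$. Since $\int_0^1\ln^2u\,du=2$, we have $\|\gamma\|_2^2=(2+o(1))T$. Put $D=(\sqrt{x-N}-2)^2$. Under $Q$, let the remaining labels be independent with means $\mu_i=\sqrt{2D}\,\gamma_i/\|\gamma\|_2$. These are $O(\sqrt{x/T}\ln T)$, so Lemma 7 applies for large $T$.

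If $N$ is large enough, the inequalities of Hoeffding and Chebyshev show that, with $Q$-probability at least $\frac23$,

$$
\Big|\sum_{N<i\le t}(Y_i-\mu_i)\Big|\le\frac{\lambda t}{2}\ \text{ for all }N<t\le T,\qquad\sum_i\gamma_iY_i\ge(\sqrt{2D}-3)\|\gamma\|_2 .
$$

On this event, induction shows that $|v_t|<\lambda$ and $tv_{t+1}=Nv_{N+1}+\sum_{N<i\le t}Y_i$ for all $N<t\le T$. Hence

$$
\lambda T\bar w=\sum_i\gamma_iY_i+O(N+\ln T)\ge(2-o(1))\sqrt{xT}.
$$

By symmetry $w^\star=0$, so $F(\bar w)-F(w^\star)\ge\lambda\bar w^2/2\ge(2-o(1))x/(\lambda T)$. By Lemma 7, the true probability of the prefix and this event is at least $2^{-N}e^{-(x-N)}\ge\delta$. $\square$

## Appendix

*Proof of Lemma 3.* (a) Restrict the loss to a segment parametrized with unit speed, and mollify it on a slightly shorter interval. The resulting smooth function $g$ satisfies $|g'|\le1$ and $g''\ge1$. Hence

$$
(e^{-\beta g})''=\beta e^{-\beta g}\big(\beta(g')^2-g''\big)\le0 .
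$$

Concavity passes to the limit, and extends to the endpoints by continuity.

(b) Let $\hat{\mathbf u}^{(i)}$ be the minimizer after the $i$th draw is replaced by an independent copy. Both cumulative losses are $n$-strongly convex. Adding their quadratic growth inequalities cancels the common terms and leaves

$$
n\|\hat{\mathbf u}-\hat{\mathbf u}^{(i)}\|^2\le2\|\hat{\mathbf u}-\hat{\mathbf u}^{(i)}\| .
$$

So the two minimizers are within $2/n$ of each other, and

$$
\mathbb EF_Q(\hat{\mathbf u})=\frac1n\sum_i\mathbb Ef(\hat{\mathbf u}^{(i)};Z_i)\le\mathbb E\Big[\frac1n\sum_if(\hat{\mathbf u};Z_i)\Big]+\frac2n\le\min_SF_Q+\frac2n .\qquad\square
$$

*Proof of Lemma 7.* The likelihood ratio is $dP_\theta/dQ=\prod_t(1+\zeta_t)$, where

$$
\zeta_t=\frac{(\theta-\mu_t)Y_t}{1+\mu_tY_t}.
$$

Under $Q$ these variables are independent, have mean zero, and satisfy $|\zeta_t|\le|\theta-\mu_t|/(1-\eta)$. Since $\ln(1+\zeta)\ge\zeta-\zeta^2/2-|\zeta|^3$ for $|\zeta|\le\frac12$, a small enough $c$ gives

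$$
\ln\frac{dP_\theta}{dQ}\ge\sum_t\zeta_t-(1+O(\eta))D\ge\sum_t\zeta_t-D-1 .
$$

By Chebyshev's inequality, $Q\big(\sum_t\zeta_t<-4\sqrt D\big)\le1/(8(1-\eta)^2)\le\frac16$. Therefore

$$
P_\theta(E)\ge\tfrac12e^{-D-4\sqrt D-1}\ge2e^{-(\sqrt D+2)^2}.\qquad\square
$$
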